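# A non-smooth maximum principle with state constraints and a limited number of needle variations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove a maximum principle for fixed-time problems with state constraints in which the reference process is only assumed to be optimal against packets of at most $N$ needle variations. As in Sussmann's very non-smooth maximum principle, the vector fields are integrably bounded and integrally continuous, and may be discontinuous in the state. The data are differentiated only along the reference process, by means of set-valued generators. If the state has dimension $n$ and $N\ge n+2$, the adjoint equation and the transversality condition hold exactly, and the Hamiltonian inequality holds at each point of approximate continuity up to an explicit error $O(n/N)$. For smooth data with state constraints of order $r$ the error is $O((n/N)^r)$. For each $r$ and all $n\ge r+2$, linear examples show that this rate is sharp in both $n$ and $N$. When every finite $N$ is allowed, the error vanishes. This case gives Sussmann's theorem with countably additive measures, with the inequality valid on both sides of a jump, and without his semicontinuity hypothesis on the Lagrangian.**

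## I. INTRODUCTION

In [1] (see also [2], [3]), Sussmann extended the method of needle variations of Pontryagin and his coauthors [4] to state-constrained problems with very irregular data. His theorem assumes that the reference control can be compared with packets of *arbitrarily many* needles. Its proof uses this twice. Velocities are mixed by chattering, and the multipliers of all finite packets are merged by compactness, as in the smooth theory (cf. [5]). The theorem therefore does not apply when the number of switchings is bounded, however large the bound.

In this paper we determine what remains true with $N$ needles. Theorem 5.1 covers every $N\in\{n+2,n+3,\dots,\infty\}$. For finite $N$ it gives a pointwise error bound whose order is best possible. For $N=\infty$ it contains the theorem of [1], with fewer hypotheses and a stronger conclusion.

Countably additive multipliers are classical for Lipschitz data [6]. Korytowski and Szymkat [7] derive necessary conditions from spike variations for a class of state-constrained problems. Sager and Zeile [8] estimate how well a relaxed control can be approximated with a given number of switchings. An approximation estimate alone does not suffice here. To satisfy equality constraints exactly we use a fixed point argument, so the needles must be chosen continuously, and interpolating between packets increases their size. To our knowledge, the bounds below for finite $N$ are new even for smooth data.

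Notation is fixed in §II. The generators are described in §III and the vector fields in §IV. The main theorem is stated in §V and proved in §VI, and §VII shows that it is sharp.

*Remark 1.1:* The proof counts needles on the dual side. If the conclusion fails, each multiplier is refuted by some needle. We show that an open cover of the multipliers of multiplicity $N$, each member of which is refuted by a single needle, produces a better process with $N$ needles. Such a cover is then pulled back from a Euclidean space of dimension less than $N$.

Several classical ideas enter. They are Urysohn's notion of width, partitions of equal variation from free-knot approximation (cf. [9]), Cellina's approximate selections [10], and the best-response device of Arrow and Debreu [11]. ∎

## II. NOTATION AND STANDARD TOOLS

**Spaces.** Throughout, $X$ is a normed real linear space of dimension $n\ge1$, with dual $X^\dagger$. Linear maps carry operator norms, and $\|\cdot\|$ is the sup norm of an arc. Members of $\mathbb R\times X$ are written $\mathbf v=(v_0,v)$, with $|\mathbf v|=|v_0|+|v|$. Linear maps from $X$ to $\mathbb R\times X$ are written $\mathbf L=(L_0,L)$. For integrable $L(\cdot)$, the map $M_L(t,s)$ solves $\partial_tM=L(t)M$, $M(s,s)=I$.

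**The data.** We fix an interval $[a,b]$ with $a<b$, a set $U$, a point $\bar x\in X$, a target $S\subseteq X$, and a set $Av\subseteq X\times[a,b]$ to be avoided. We also fix possibly partially defined maps
$$\mathbf f=(f_0,f):X\times U\times[a,b]\to\mathbb R\times X,\qquad \varphi:X\to\mathbb R,\qquad h:X\to\mathbb R^p .$$

A *feasible pair* consists of a map $\eta:[a,b]\to U$ and an absolutely continuous arc $\xi$ such that:

- $\xi(a)=\bar x$ and $\dot\xi(t)=f(\xi(t),\eta(t),t)$ a.e.;
- $(\xi(t),t)\notin Av$ for all $t$;
- $\xi(b)\in S$, $h(\xi(b))=0$, and $\varphi(\xi(b))$ is defined;
- $f_0(\xi(t),\eta(t),t)$ is measurable, with integrable negative part.

Its cost is $J(\xi,\eta)=\varphi(\xi(b))+\int_a^bf_0(\xi,\eta,t)\,dt$.

We fix a feasible *reference pair* $(\xi_*,\eta_*)$ of finite cost, and write $\mathbf f_*(t)=(f_{0*}(t),f_*(t))=\mathbf f(\xi_*(t),\eta_*(t),t)$. A *tube* is a set $\{(x,t):|x-\xi_*(t)|\le\delta\}$ with $\delta>0$.

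**Cones.** Let $D\subseteq\mathbb R^d$ be a closed convex cone and let $P:\mathbb R^d\to X$ be linear. Suppose a continuous map $F$, from a neighborhood of $0$ in $D$ into $S$, satisfies $F(e)=x+Pe+o(|e|)$. Then $PD$ is a *Boltyanskii cone* to $S$ at $x$. A *limiting Boltyanskii cone* is the closure of the union of an increasing sequence of such cones.

**Standard facts.** We use the measurable selection and projection theorems [12], and the following facts.

- (F1) Consider a measurable, integrably bounded set-valued map on $[a,b]$ with nonempty compact convex values in a finite-dimensional space. Its measurable selections form a nonempty convex set, compact and metrizable in the weak topology of $L^1$. If $L_j\to L$ weakly and $|L_j|\le k\in L^1$, then $M_{L_j}\to M_L$ uniformly and $|M_L|\le e^{\int k}$.
- (F2) The nonnegative Borel measures of mass at most $1$ on a compact metric space form a weak\* compact metrizable set. The mass $\|\mu\|$ is continuous on it. The measure of a closed set is upper semicontinuous, and that of an open set is lower semicontinuous.
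- (F3) A map with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point [13].
- (F4) Every open cover of a compact subset of $\mathbb R^d$ is refined by a finite cover by open subsets of $\mathbb R^d$ of multiplicity at most $d+1$ [14]. The *multiplicity* is the largest number of members with a common point.

## III. GENERALIZED DIFFERENTIALS AND GENERATORS

**The dynamics.** The first definition spells out the $L^1$ fixed-time variational generators used in [1].

*Definition 3.1:* Let $\Lambda$ be a measurable set-valued map from $[a,b]$ to $Lin(X,\mathbb R\times X)$ with nonempty compact convex values, bounded by an integrable function $k\ge1$. We call $\Lambda$ a *dynamic generator* if, for small $\delta>0$, there are measurable functions $\rho^\delta\ge0$ with $\lim_{\delta\downarrow0}\int_a^b\rho^\delta=0$ and the following property. For a.e. $t$ and all $|y|\le\delta$, some $\mathbf L\in\Lambda(t)$ satisfies
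$$
\begin{aligned}
|f(\xi_*(t)+y,\eta_*(t),t)-f_*(t)-Ly|&\le\delta\rho^\delta(t),\\
f_0(\xi_*(t)+y,\eta_*(t),t)-f_{0*}(t)-L_0y&\le\delta\rho^\delta(t).
\end{aligned}\tag{1}
$$

**The endpoint.** For $E=(E_0,E_1)\in X^\dagger\times Lin(X,\mathbb R^p)$ put $|E|=\max(|E_0|,|E_1|)$. If $\Lambda^e$ is a compact set of such pairs, $\Lambda^{e,\sigma}$ denotes its closed $\sigma$-neighborhood.

*Definition 3.2:* A nonempty compact set $\Lambda^e$ is an *endpoint generator* if for every $\sigma>0$ there are a closed ball $K_0$ of positive radius about $\xi_*(b)$, a compact set $G\subseteq K_0\times\Lambda^{e,\sigma}$, and continuous maps $G_j:K_0\to\Lambda^{e,\sigma}$ such that:

1. each neighborhood of $G$ contains the graph of $G_j$ for all large $j$;
2. for all $(x,E)\in G$,
$$\varphi(x)\le\varphi(\xi_*(b))+E_0(x-\xi_*(b)),\qquad h(x)=E_1(x-\xi_*(b)).\tag{2}$$

Suppose $\Lambda^\varphi$ and $\Lambda^h$ are generalized differential quotients (GDQs) of the epimap of $\varphi$ and of $h$, as in [1]. Then $\Lambda^\varphi\times\Lambda^h$ is an endpoint generator. Indeed, by compactness, condition 1 says that all cluster points of sequences $(x_j,G_j(x_j))$ lie in $G$, and this property passes to products.

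**The state constraints.**

*Definition 3.3:* A compact, possibly empty, set $Z\subseteq[a,b]\times X^\dagger$ is an *obstacle generator* if for every $\sigma>0$ there is $\delta>0$ with the following property. Whenever $|y|\le\delta$ and $(\xi_*(t)+y,t)\in Av$, some $(s,\gamma)\in Z$ satisfies $|s-t|\le\sigma$ and $\gamma y\ge-\sigma|y|$.

In [1], $Av$ is a finite union of sets $\{g_i>0\}$, and $K_i$ is the set of times $t$ for which $(\xi_*(t),t)$ is in the closure of $\{g_i>0\}$. Each $g_i$ has an upper semicontinuous "pointwise robust" generator $\Lambda^{g_i}$ with compact convex values. Robustness gives
$$\max_{\gamma\in\Lambda^{g_i}(t)}\gamma y_j\ge-o(|y_j|)\quad\text{if } t_j\to t,\ y_j\to0,\ g_i(\xi_*(t_j)+y_j,t_j)>0.\tag{3}$$
Here we read the time shifts in [1, Def. 3.3] as being positive, negative or zero.

*Proposition 3.4:* In this situation, $Z=\bigcup_i\{(t,\gamma):t\in K_i,\ \gamma\in\Lambda^{g_i}(t)\}$ is an obstacle generator.

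*Proof.* Upper semicontinuity makes $Z$ compact. Suppose Definition 3.3 fails for some $\sigma$, along a sequence $(y_j,t_j)$ with $y_j\to0$. Passing to a subsequence, we may assume that the same $g_i$ is violated for all $j$ and that $t_j\to t$. Then $t\in K_i$, and (3) gives a contradiction. ∎

## IV. DISCONTINUOUS VECTOR FIELDS AND NEEDLE DIRECTIONS

**Integral continuity.** A map on a tube is *essentially measurable* if it is Borel$\times$Lebesgue measurable after a null set of times is deleted.

*Definition 4.1:* A control $\eta$ is *integrally regular* if there are a tube and an integrable function $\beta_\eta$ such that:

1. $\mathbf f(x,\eta(t),t)$ is defined and essentially measurable on the tube;
2. on the tube, $|f(x,\eta(t),t)|\le\beta_\eta(t)$, and $f_0(x,\eta(t),t)$ is bounded below by an integrable function of $t$;
3. for each $[a',b']\subseteq[a,b]$, the map $\xi\mapsto\int_{a'}^{b'}f(\xi(t),\eta(t),t)\,dt$ is continuous in the sup norm on the set of absolutely continuous arcs on $[a',b']$ that lie in the tube and satisfy $|\dot\xi|\le\beta_\eta$.

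The "co-IBIC" fields of [1] meet these requirements on $f$. We impose no continuity or semicontinuity on $f_0$.

**Needle directions.** The suprema below are measurable, by the projection theorem.

*Definition 4.2:* Let $a<t<b$ and $u\in U$, and let $V\subseteq\mathbb R\times X$ be nonempty, compact and convex. Put
$$\psi^\delta(s)=\sup_{|y|\le\delta}\operatorname{dist}\big(\mathbf f(\xi_*(s)+y,u,s)-\mathbf f_*(s),\,V\big).$$
The triple $(t,u,V)$ is a *needle direction* if $\varepsilon^{-1}\int_t^{t+\varepsilon}\psi^\delta\to0$ as $\delta,\varepsilon\downarrow0$.

A time $t\in\,]a,b[$ is *regular for $u$* if $(\xi_*(t),t)$ is a point of approximate continuity of both $\mathbf f(x,u,s)$ and $\mathbf f(x,\eta_*(s),s)$. This means that each of these two maps $F$ satisfies
$$\frac1\varepsilon\int_{t-\varepsilon}^{t+\varepsilon}\ \sup_{|x-\xi_*(t)|\le\delta}|F(x,s)-F(\xi_*(t),t)|\,ds\to0\qquad(\delta,\varepsilon\downarrow0).\tag{4}$$
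These are the times at which [1] asserts the Hamiltonian inequality.

*Proposition 4.3:* Let $\eta_*$ and the constant control $u$ be integrally regular.

(a) Let $t$ be regular for $u$, and let $V$ be a closed ball of radius $c>0$ about $\mathbf f(\xi_*(t),u,t)-\mathbf f_*(t)$. Then each one-sided neighborhood of $t$ contains a set of positive measure of times $s$ for which $(s,u,V)$ is a needle direction.

(b) Suppose that $f_0(\cdot,u,\cdot)$ also has an integrable upper bound on a tube. Then $(t,u,V_u(t))$ is a needle direction for a.e. $t$, where
$$V_u(t)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{\mathbf f(\xi_*(t)+y,u,t)-\mathbf f_*(t):|y|\le\delta\}.$$

*Proof.* (a) Let $\omega$ be the sum of the two integrands in (4). Fix a small $\delta$. For all small $\varepsilon$ we have $\int_{t-\varepsilon}^{t+\varepsilon}\omega<c\varepsilon$, and $|\xi_*-\xi_*(t)|\le\delta/2$ on this interval. Each half of the interval then contains a set of positive measure of Lebesgue points $s$ of $\omega$ with $\omega(s)<c$. Near such a point, for $\delta'\le\delta/2$,
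$$\psi^{\delta'}\le(\omega-c)_+\le|\omega-\omega(s)|.$$

(b) For a polytope $\Pi$ with rational vertices and a large integer $j$, let $d_{\Pi,j}$ be the function $\psi^{1/j}$ formed with $\Pi$ in place of $V$. It is integrable. Let $t\in\,]a,b[$ be a Lebesgue point of all these functions.

Given $c>0$, choose $\Pi$ within the $c$-neighborhood of $V_u(t)$ and containing $V_u(t)$ in its interior. Then $d_{\Pi,j}(t)=0$ for some $j$. For $V=V_u(t)$ and $\delta\le1/j$ we have $\psi^\delta\le c+d_{\Pi,j}$. So the upper limit in Definition 4.2 is at most $c$. ∎

## V. THE MAXIMUM PRINCIPLE WITH $N$ NEEDLES

We call $(\xi_*,\eta_*)$ an *$N$-needle minimizer* if for every finite $U_0\subseteq U$ there is $\varepsilon_0>0$ such that $J(\xi,\eta)\ge J(\xi_*,\eta_*)$ for all feasible pairs with these two properties:

- $\|\xi-\xi_*\|\le\varepsilon_0$;
- $\eta$ arises from $\eta_*$ by substituting constants from $U_0$ on at most $N$ disjoint intervals of total length at most $\varepsilon_0$.

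An *$\infty$-needle minimizer* is an $N$-needle minimizer for every finite $N$. For example, a control with $j$ switchings that is optimal among those with at most $j+2N$ switchings gives an $N$-needle minimizer.

**The hypotheses.**

- (A1) $\eta_*$ and all constant controls are integrally regular.
- (A2) $\Lambda$ is a dynamic generator, with bound $k$.
- (A3) $\Lambda^e$ is an endpoint generator.
- (A4) $Z$ is an obstacle generator.
- (A5) $C$ is a limiting Boltyanskii cone to $S$ at $\xi_*(b)$.
- (A6) $(\xi_*,\eta_*)$ is an $N$-needle minimizer, where $n+2\le N\le\infty$.

**The error term.** Choose $B\ge1$ with $|E|\le B$ on $\Lambda^e$ and $|\gamma|\le B$ on $Z$. Fix any measurable selection $\mathbf A=(A_0,A)$ of $\Lambda$. Put
$$\kappa=\int_a^bk,\qquad\theta(t)=\frac1\kappa\int_a^tk,\qquad \ell=\frac{4(n+1)}N,\qquad W(t)=\{s\in[a,b]:|\theta(s)-\theta(t)|\le\ell\}.$$
Let $\Delta_\infty=0$. For finite $N$, with $\max\emptyset=0$, let
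$$
\begin{aligned}
\Delta_N(t,v)={}&3\ell\max\{|\gamma M_A(s,t)v|:(s,\gamma)\in Z,\ s\in W(t)\}\\
&+3Be^\kappa\int_{W(t)}\max_{\mathbf L\in\Lambda(s)}|(\mathbf L-\mathbf A(s))M_A(s,t)v|\,ds .
\end{aligned}\tag{5}
$$
This function is upper semicontinuous in $(t,v)$. Since $\int_{W(t)}k\le2\ell\kappa$,
$$\Delta_N(t,v)\le12(1+4\kappa)Be^{2\kappa}\,\frac{n+1}N\,|v|.\tag{6}$$

The Hamiltonian is $H_{\pi_0}(x,u,\pi,t)=\pi f(x,u,t)-\pi_0f_0(x,u,t)$.

***Theorem 5.1:*** Under (A1)–(A6) there exist

1. a number $\pi_0\ge0$ and covectors $\lambda\in(\mathbb R^p)^\dagger$, $\bar\pi\in X^\dagger$,
2. a nonnegative, countably additive Borel measure $\mu$ on $Z$,
3. a measurable selection $\mathbf L$ of $\Lambda$ and a member $E$ of $\Lambda^e$,

with the following properties. Let $\pi$ be the solution of bounded variation of
$$\pi(t)=\bar\pi-\pi_0E_0-\lambda E_1+\int_t^b(\pi L-\pi_0L_0)\,ds-\int_{\{s>t\}}\gamma\,d\mu(s,\gamma),\tag{7}$$
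and let $\boldsymbol\pi=(-\pi_0,\pi)$. Then:

**I. Hamiltonian inequality.**

(a) There is an at most countable set $T_0$ such that, for every needle direction $(t,u,V)$ with $t\notin T_0$, some $\mathbf v\in V$ satisfies $\boldsymbol\pi(t)\mathbf v\le\Delta_N(t,v)$.

(b) For every $u\in U$, every time $t$ regular for $u$, and both signs,
$$H_{\pi_0}(\xi_*(t),u,\pi(t\pm),t)\le H_{\pi_0}(\xi_*(t),\eta_*(t),\pi(t\pm),t)+\Delta_N\big(t,f(\xi_*(t),u,t)-f_*(t)\big).$$

**II. Transversality.** $\bar\pi e\ge0$ for all $e\in C$.

**III. Nontriviality.** $\pi_0+|\lambda|+|\bar\pi|+\|\mu\|=1$.

*Remark 5.2:* The solution of (7) is
$$\pi(t)=\pi(b)M_L(b,t)-\pi_0\int_t^bL_0(s)M_L(s,t)\,ds-\int_{\{s>t\}}\gamma M_L(s,t)\,d\mu ,\tag{8}$$
where $\pi(b)=\bar\pi-\pi_0E_0-\lambda E_1$. If $\mathbf w$ is integrable and $\dot z=Lz+w$, $z(a)=0$, then Fubini's theorem gives
$$\int_a^b\boldsymbol\pi\mathbf w\,dt=\pi(b)z(b)-\pi_0\int_a^b(L_0z+w_0)\,dt-\int\gamma z(s)\,d\mu(s,\gamma).\tag{9}$$

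*Remark 5.3:* The error is local. It vanishes at $t$ if no point of $Z$ has its time in $W(t)$ and $\Lambda$ is single-valued a.e. on $W(t)$. At such times the Hamiltonian inequality is exact, although $N$ is finite. As in [1], we make no claim of nondegeneracy when $(\bar x,a)$ lies in the closure of $Av$. ∎

**Constraints of higher order.**

*Corollary 5.4:* Let $r\ge1$. Suppose that $(t,v)$ satisfies
$$
\begin{aligned}
|\gamma M_A(s,t)v|&\le c_0|\theta(s)-\theta(t)|^{r-1}|v| &&\text{for }(s,\gamma)\in Z,\\
|(\mathbf L-\mathbf A(s))M_A(s,t)v|&\le c_0k(s)|\theta(s)-\theta(t)|^{r-1}|v| &&\text{for a.e. $s$ and all }\mathbf L\in\Lambda(s).
\end{aligned}\tag{10}
$$
Then
$$\Delta_N(t,v)\le3c_0(1+2\kappa Be^\kappa)\Big(\frac{4(n+1)}N\Big)^r|v| .$$

This follows at once from (5).

Condition (10) covers the classical notion of order. Let $\Lambda(s)=\{\partial_x\mathbf f(\xi_*(s),\eta_*(s),s)\}$, and let $Z$ consist of the active gradients of finitely many constraints $g\le0$. Suppose that for each $g$ there are $C^2$ functions $g^0=g,\dots,g^{r-1}$ near the graph of $\xi_*$ with
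$$g^{j+1}=\partial_tg^j+\partial_xg^j\cdot f(x,u,t)\qquad\text{for all }u\in U,\ j\le r-2 .$$
For $v=f(\xi_*(t),u,t)-f_*(t)$, put $\phi_j(s)=\partial_xg^j(\xi_*(s),s)M_A(s,t)v$. Then $\phi_j'=\phi_{j+1}$ and $\phi_j(t)=0$ for $j\le r-2$, while $|\phi_{r-1}|\le\mathrm{const}\cdot|v|$. Since $|s-t|\le\kappa|\theta(s)-\theta(t)|$, Taylor's formula gives (10), with $c_0$ independent of $t$ and $u$.

**The exact principle.**

*Corollary 5.5:* Assume (A1)–(A6) with $N=\infty$. Then I(b) holds with zero error. In addition, for each $u$ as in Proposition 4.3(b) and a.e. $t$, regular or not,
$$\lim_{\delta\downarrow0}\ \inf_{|x-\xi_*(t)|\le\delta}H_{\pi_0}(x,u,\pi(t),t)\le H_{\pi_0}(\xi_*(t),\eta_*(t),\pi(t),t).$$
Theorem 5.1 of [1] is a consequence of this case.

*Proof.* The inequality is I(a) applied to $V_u(t)$.

Now assume the hypotheses of [1]. By §III and §IV they imply (A1)–(A5). Its hypotheses (H8) and (H16) imply (A6) with $N=\infty$. Split $\mu$ into measures $\mu_i$ carried by the sets whose union is $Z$ in Proposition 3.4. Let $\nu_i$ be the time marginal of $\mu_i$, and let $\gamma^i(t)$ be the conditional mean of $\gamma$ given $t$. By convexity, $\gamma^i(t)\in\Lambda^{g_i}(t)$ for $\nu_i$-a.e. $t$. After a change on a null set, $\gamma^i$ is a Borel selection on $K_i$.

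Equation (7) now reads
$$d\pi=(-\pi L+\pi_0L_0)\,dt+\sum_i\gamma^i\,d\nu_i ,$$
and $\sum_i\|\nu_i\|=\|\mu\|$. In the terminology of [1], count atoms in $]a,b]$ as left atoms and an atom at $a$ as a right atom. The adjoint covector of [1] then equals $\pi(t+)$ on $]a,b[$. ∎

Neither the integral lower semicontinuity of $f_0$ in (H9.b) of [1] nor the openness condition in its (H10) has been used.

## VI. PROOF OF THE MAIN THEOREM

**The space of multipliers.** Let $\Gamma$ be the closed ball of radius $B$ in $X^\dagger$. We use three compact convex metrizable sets.

- $\mathcal P$ consists of all $\alpha=(\pi_0,\lambda,\bar\pi,\mu)$, with $\pi_0\ge0$ and $\mu\ge0$ a measure on $[a,b]\times\Gamma$, such that $\|\alpha\|:=\pi_0+|\lambda|+|\bar\pi|+\|\mu\|\le1$.
- $\mathcal S$ is the set of measurable selections of $\Lambda$.
- $\mathcal E=\{E:|E|\le B+1\}$.

Put $\mathcal B=\mathcal P\times\mathcal S\times\mathcal E$. Each $m=(\alpha,\mathbf L,E)\in\mathcal B$ determines a covector $\pi_m$ by (7), and these covectors are uniformly bounded. Let $\mathcal M$ be the set of $m$ satisfying II and III, with $\mu$ carried by $Z$ and $E\in\Lambda^e$. It is nonempty and compact.

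For a needle direction $(t,u,V)$, let $O(t,V)$ be the set of $m\in\mathcal B$ with the following property. For some $c>0$, the inequality $\boldsymbol\pi_{m'}(s)\mathbf v\ge c$ holds for all $\mathbf v\in V$ and all $(m',s)$ near $(m,t)$. This set is open. Finally, put
$$\operatorname{at}_m(t,v)=\int_{\{t\}\times\Gamma}|\gamma v|\,d\mu .$$

*Lemma 6.1:* If $m_j\to m$, $s_j\to t$ and $v_j\to v$, then
$$\limsup_j|\pi_{m_j}(s_j)v_j-\pi_m(t)v|\le\operatorname{at}_m(t,v).$$
Consequently, $m\in O(t,V)$ if $\boldsymbol\pi_m(t)\mathbf v>\operatorname{at}_m(t,v)$ for all $\mathbf v\in V$.

*Proof.* By (F1), the first two terms of (8) converge. In the third term the integrands converge uniformly to $\phi(s,\gamma)=\gamma M_L(s,t)v$.

Let $\zeta_\varepsilon(s)\in[0,1]$ be continuous, equal to $0$ for $s\le t+\varepsilon$ and to $1$ for $s\ge t+2\varepsilon$. Then $\int\zeta_\varepsilon\phi\,d\mu_j\to\int\zeta_\varepsilon\phi\,d\mu$, and (F2) gives
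$$\limsup_j\Big|\int(1_{s>s_j}-\zeta_\varepsilon)\phi\,d\mu_j\Big|\le\int_{\{|s-t|\le2\varepsilon\}}|\phi|\,d\mu .$$
As $\varepsilon\downarrow0$, the right side tends to $\operatorname{at}_m(t,v)$, and $\int\zeta_\varepsilon\phi\,d\mu\to\int_{\{s>t\}}\phi\,d\mu$. This proves the first assertion. The second follows from it by compactness of $V$. ∎

**From open covers to packets of needles.**

*Proposition 6.2:* Assume (A1)–(A5), and let $N$ be finite. Let $(t_i,u_i,V_i)$, $i=1,\dots,K$, be needle directions. Suppose that $\mathcal M$ is covered by open sets $O_i\subseteq O(t_i,V_i)$ of multiplicity at most $N$. Then $(\xi_*,\eta_*)$ is not an $N$-needle minimizer.

*Proof. Step 1: weights.* For $0\le\sigma\le1$, let
$$Z^\sigma=\{(t,\gamma)\in[a,b]\times\Gamma:(s,\gamma)\in Z\text{ for some $s$ with }|s-t|\le\sigma\}.$$
Let $\mathcal P^\sigma$ consist of the $\alpha\in\mathcal P$ whose measure is carried by $Z^\sigma$. Put
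$$\mathcal N^\sigma=\{m\in\mathcal B:\alpha\in\mathcal P^\sigma,\ \|\alpha\|=1,\ E\in\Lambda^{e,\sigma}\}.$$
These compact sets decrease to $\mathcal N^0$ as $\sigma\downarrow0$.

A member of $\mathcal N^0\setminus\mathcal M$ violates II. So it satisfies $\bar\pi e<0$ for some $e$ in one of the Boltyanskii cones that generate $C$. Hence $\mathcal N^0$ is covered by the $O_i$ and finitely many sets $O'_l=\{m:\bar\pi e_l<0\}$. All the $e_l$ lie in a single Boltyanskii cone, with data $(D,P,F)$, say $e_l=Pd_l$. Fix $\sigma>0$ so small that the same sets cover $\mathcal N^\sigma$.

Choose continuous functions $\chi_i,\chi'_l\ge0$ on $\mathcal B$, with compact supports in $O_i$ and $O'_l$, whose total sum is at most $1$ and equals $1$ on $\mathcal N^\sigma$. By compactness there is $c>0$ such that
$$
\begin{aligned}
\boldsymbol\pi_m(s)\mathbf v&\ge c&&\text{if }\chi_i(m)>0,\ \mathbf v\in V_i,\ s\in[a,b],\ |s-t_i|\le c,\\
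\bar\pi e_l&\le-c&&\text{if }\chi'_l(m)>0 .
\end{aligned}\tag{11}
$$

Take $K_0,G,G_j$ from Definition 3.2 for this $\sigma$. Let $\bar v$ bound the norms of the members of all the $V_i$, and put
$$R=2e^\kappa(\bar v+1),\qquad\delta=R\varepsilon .$$
From now on $\varepsilon>0$ is small, and all $o(\varepsilon)$ terms are uniform in the other variables. The point $x_m=F(\varepsilon\sum_l\chi'_l(m)d_l)$ lies in $S$ and depends continuously on $m$. It satisfies
$$x_m=\xi_*(b)+\varepsilon\sum_l\chi'_l(m)e_l+o(\varepsilon).\tag{12}$$

*Step 2: controls and arcs.* The intervals $J_i=[t_i+(i-1)\varepsilon,\,t_i+i\varepsilon[$ are disjoint and lie in $[a,b]$. Let $I_i(m)$ be the initial half-open part of $J_i$ of length $\varepsilon\chi_i(m)$, and let $I(m)=\bigcup_iI_i(m)$. Let $\eta_m$ equal $u_i$ on $I_i(m)$ and $\eta_*$ elsewhere. By the multiplicity assumption, *each $\eta_m$ has at most $N$ needles*. Their total length is at most $\varepsilon$.

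Let $\beta_m$ equal $\beta_{u_i}$ on $I_i(m)$ and $\beta_{\eta_*}$ elsewhere, and let $\bar\beta=\max(\beta_{\eta_*},\beta_{u_1},\dots,\beta_{u_K})$. Let $\mathcal A$ be the set of absolutely continuous arcs with $\xi(a)=\bar x$ and $|\dot\xi|\le\bar\beta$. Let $\mathcal A_m$ be its subset where $|\dot\xi|\le\beta_m$. These sets are convex, and compact in the sup norm.

Setting velocities to zero on the symmetric difference of $I(m)$ and $I(m')$ maps $\mathcal A_m$ into $\mathcal A_{m'}$. Hence $m\mapsto\mathcal A_m$ is Hausdorff continuous. Fix a Euclidean structure on $X$, and let $\operatorname{pr}(m,\xi)$ be the $L^2$-nearest point to $\xi$ in $\mathcal A_m$. This point is unique, so $\operatorname{pr}:\mathcal B\times\mathcal A\to\mathcal A$ is continuous.

On the compact set $\mathcal W=\{(m,\xi):\xi\in\mathcal A_m,\ \|\xi-\xi_*\|\le\delta\}$ define
$$T(m,\xi)(t)=\bar x+\int_a^tf(\xi,\eta_m,s)\,ds,\qquad\mathcal I(m,\xi)=\int_a^b\big(f_0(\xi,\eta_m,s)-f_{0*}\big)\,ds .$$
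Then $T(m,\xi)\in\mathcal A_m$.

The map $T$ is continuous. To see this, let $(m_j,\xi_j)\to(m,\xi)$ in $\mathcal W$. Consider a compact interval that avoids the endpoints of the possibly degenerate intervals $I_i(m)$. On it, the control and the speed bound are eventually independent of $j$, so Definition 4.1 applies. Small neighborhoods of those endpoints contribute little, because $\bar\beta$ is integrable. Thus the arcs $T(m_j,\xi_j)$ converge pointwise to $T(m,\xi)$, and by equicontinuity they converge uniformly.

*Step 3: a continuous linearization.* Let $\mathcal V$ be the set of measurable $\mathbf w$ with values in $V_i$ on $J_i$ and zero elsewhere, with the weak $L^1$ topology. Write $y=\xi-\xi_*$. For $\omega=(\mathbf L',\mathbf w)\in\mathcal S\times\mathcal V$ put
$$(\Phi_0,\Phi)(t)=\int_a^t\big(\mathbf L'y+1_{I(m)}\mathbf w\big)\,ds .$$
This arc is jointly continuous in $(m,\xi,\omega)$ and affine in $\omega$. Let $\psi_i^\delta$ be the function of Definition 4.2 for $(t_i,u_i,V_i)$. Since $J_i\subseteq[t_i,t_i+K\varepsilon]$,
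$$\varepsilon_1:=\varepsilon^2+\delta\int_a^b\rho^\delta+\sum_i\int_{J_i}(\delta k+\psi_i^\delta)=o(\varepsilon).$$

For each $(m,\xi)\in\mathcal W$, some $\omega$ satisfies
$$\|T(m,\xi)-\xi_*-\Phi\|\le\varepsilon_1,\qquad\mathcal I(m,\xi)\le\Phi_0(b)+\varepsilon_1 .\tag{13}$$
Indeed, select $\mathbf L'(s)$ measurably so that (1) holds at $y(s)$. On $J_i$, let $\mathbf w(s)$ be a measurably chosen nearest point of $V_i$ to $\mathbf f(\xi(s),u_i,s)-\mathbf f_*(s)$.

We claim that there is a *continuous* map $\omega:\mathcal B\times\mathcal A\to\mathcal S\times\mathcal V$ for which (13) holds on $\mathcal W$ with $2\varepsilon_1$ in place of $\varepsilon_1$.

Let $\overline{\mathcal I}$ be the upper semicontinuous envelope of $\mathcal I$ on $\mathcal W$. It is finite by (13). Given $(m,\xi)\in\mathcal W$, take $(m_j,\xi_j)\to(m,\xi)$ in $\mathcal W$ with $\mathcal I(m_j,\xi_j)\to\overline{\mathcal I}(m,\xi)$. Take corresponding $\omega_j$ satisfying (13). A cluster point of the $\omega_j$ satisfies (13) at $(m,\xi)$ with $\overline{\mathcal I}$ in place of $\mathcal I$. It therefore satisfies (13), with $2\varepsilon_1$, on a neighborhood of $(m,\xi)$ in $\mathcal W$.

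On the complement of $\mathcal W$ choose any fixed $\omega$. Both inequalities are convex in $\omega$, so a finite partition of unity proves the claim. From now on $\Phi_0$ and $\Phi$ are evaluated at $\omega(m,\xi)$.

*Step 4: the fixed point.* Let $\xi^m(t)=\bar x+\int_a^tf(\xi_*,\eta_m,s)\,ds$. This arc belongs to $\mathcal A_m$, depends continuously on $m$, and satisfies
$$\|\xi^m-\xi_*\|\le\bar v\varepsilon+\varepsilon_1<\delta .$$
Let $\zeta:[0,\infty[\,\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty[$. With $\xi'=\operatorname{pr}(m,\xi)$ and $\zeta'=\zeta(\|\xi'-\xi_*\|)$, put
$$\widetilde T(m,\xi)=\zeta'\,T(m,\xi')+(1-\zeta')\,\xi^m ,$$
omitting the first term when $\zeta'=0$. This map is continuous on $\mathcal B\times\mathcal A$, and $\widetilde T(m,\xi)\in\mathcal A_m$.

For $\alpha'=(\pi_0',\lambda',\bar\pi',\mu')\in\mathcal P^\sigma$ define
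$$
\begin{aligned}
\Theta_{m,\xi}(\alpha')={}&\pi_0'\Big(E_0y(b)+\Phi_0(b)+\frac{c\varepsilon}2\Big)+\lambda'E_1y(b)\\
&+\bar\pi'\big(x_m-\xi(b)\big)+\int\Big(\gamma y(s)+\frac{c\varepsilon}2\Big)d\mu'(s,\gamma).
\end{aligned}
$$
This is linear in $\alpha'$ and jointly continuous in $(m,\xi,\alpha')$.

Let $\operatorname{ret}:X\to K_0$ be a continuous retraction. For each $j$, apply (F3) on $\mathcal P^\sigma\times\mathcal S\times\mathcal E\times\mathcal A$ to the map
$$(m,\xi)\mapsto\Big(\operatorname*{argmax}_{\mathcal P^\sigma}\Theta_{m,\xi}\Big)\times\Big\{\big(\mathbf L'(m,\xi),\ G_j(\operatorname{ret}\xi(b)),\ \widetilde T(m,\xi)\big)\Big\},$$
where $\mathbf L'(m,\xi)$ is the first component of $\omega(m,\xi)$. Let $(m,\xi)$ be a cluster point of the resulting fixed points as $j\to\infty$. Then:

- $\alpha$ maximizes $\Theta_{m,\xi}$ on $\mathcal P^\sigma$;
- $\omega(m,\xi)=(\mathbf L,\mathbf w)$ for some $\mathbf w\in\mathcal V$;
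- $(\operatorname{ret}\xi(b),E)\in G$;
- $\xi=\widetilde T(m,\xi)$.

*Step 5: the fixed point is a trajectory.* We have $\xi\in\mathcal A_m$, so $\xi'=\xi$. If $\|y\|\ge\delta$, then $\xi=\xi^m$, contradicting $\|\xi^m-\xi_*\|<\delta$. Hence $(m,\xi)\in\mathcal W$. Step 3 and the bound on $\xi^m$ give
$$|y(t)|\le\int_a^tk|y|+\bar v\varepsilon+2\varepsilon_1 .$$
Once $2\varepsilon_1\le\varepsilon$, Gronwall's inequality yields $\|y\|\le\delta/2$. So $\zeta'=1$, and $\xi$ is a trajectory of $\eta_m$. For small $\varepsilon$ we also have $\xi(b)\in K_0$, so (2) holds at $(\xi(b),E)$.

*Step 6: the trajectory is feasible and has lower cost.* Let $\dot z=Lz+1_{I(m)}w$, $z(a)=0$. By Step 3 and Gronwall's inequality, $\|y-z\|\le2e^\kappa\varepsilon_1$. Replacing $y$ by $z$ and using (9) and (12), we obtain
$$\Theta_{m,\xi}(\alpha)=-\int_{I(m)}\boldsymbol\pi_m\mathbf w\,dt+\varepsilon\sum_l\chi'_l(m)\,\bar\pi e_l+(\pi_0+\|\mu\|)\frac{c\varepsilon}2+o(\varepsilon).$$
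If $\|\alpha\|=1$, then $m\in\mathcal N^\sigma$ and the weights add up to $1$. By (11),
$$\Theta_{m,\xi}(\alpha)\le-\frac{c\varepsilon}2+o(\varepsilon)<0=\Theta_{m,\xi}(0),$$
which contradicts maximality.

Thus $\|\alpha\|<1$. For every $\alpha'\in\mathcal P^\sigma$ we then have $\alpha+s\alpha'\in\mathcal P^\sigma$ for small $s>0$. Hence $\Theta_{m,\xi}\le0$ on $\mathcal P^\sigma$. Testing each component separately gives
$$E_0y(b)+\Phi_0(b)\le-\frac{c\varepsilon}2,\qquad E_1y(b)=0,\qquad\xi(b)=x_m\in S,$$
$$\gamma y(t)\le-\frac{c\varepsilon}2\quad\text{for all }(t,\gamma)\in Z^\sigma.\tag{14}$$
By (2) and Step 3, $h(\xi(b))=0$ and
$$J(\xi,\eta_m)-J(\xi_*,\eta_*)\le-\frac{c\varepsilon}2+2\varepsilon_1<0 .$$

Finally, apply Definition 3.3 with $\min(\sigma,c/(4R))$ in place of $\sigma$. For small $\varepsilon$, if $(\xi(t),t)\in Av$, there is $\gamma$ with $(t,\gamma)\in Z^\sigma$ and $\gamma y(t)\ge-c\varepsilon/4$. This contradicts (14). So $(\xi,\eta_m)$ is feasible. Since $\varepsilon$ can be taken arbitrarily small, the proposition follows. ∎

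**Proof of I(a).** Say that a needle direction $(t,u,V)$ *refutes* $m$ if
$$\boldsymbol\pi_m(t)\mathbf v>\Delta_N(t,v)\quad\text{for all }\mathbf v\in V .$$
Suppose that no $m\in\mathcal M$ satisfies I(a). Then every $m\in\mathcal M$ is refuted at uncountably many times.

*The case $N=\infty$.* For each $m$ choose a refuting direction with $\mu(\{t\}\times\Gamma)=0$. By Lemma 6.1, $m\in O(t,V)$. Finitely many of these sets cover $\mathcal M$, and Proposition 6.2 contradicts (A6).

*The case $N<\infty$.* Let $Q=\lfloor(N-1)/(n+1)\rfloor\ge1$. Then
$$Q(n+1)+1\le N,\qquad 2/Q\le\ell .$$
We construct a continuous map $\Psi:\mathcal B\to\mathbb R^{Q(n+1)}$ such that each fiber of $\Psi$ in $\mathcal M$ lies in a single set $O(t,V)$.

For $m\in\mathcal B$ let $\vartheta_m(t)=\theta(t)+\mu([a,t]\times\Gamma)\in[0,2]$. Put $\tau_0=a$, $\tau_Q=b$, and
$$\tau_j(m)=\inf\big(\{t:\vartheta_m(t)\ge2j/Q\}\cup\{b\}\big),\qquad0<j<Q .$$
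These functions are continuous. Indeed, if $t<\tau_j(m)$, then $\vartheta_m(t)<2j/Q$. If $t>\tau_j(m)$, then $\theta(t)+\mu([a,t[\,\times\Gamma)>2j/Q$, because $\theta$ is strictly increasing. By (F2), both strict inequalities persist near $m$.

On an interval $Y=\,]\tau_{j-1},\tau_j[$, the function $\vartheta_m$ varies by at most $2/Q$. Hence
$$\mu(Y\times\Gamma)\le\ell,\qquad Y\subseteq W(t)\ \text{ for all }t\in Y.\tag{15}$$

Now put
$$q_m(t)=\pi_m(t)M_A(t,a)-\pi_0\int_a^tA_0(s)M_A(s,a)\,ds,$$
$$\Psi(m)=\Big(\pi_0,\ \tau_1,\dots,\tau_{Q-1},\ \int_{\tau_0}^{\tau_1}q_m,\ \dots,\ \int_{\tau_{Q-1}}^{\tau_Q}q_m\Big).$$
The target has dimension $1+(Q-1)+Qn=Q(n+1)$. If $m_j\to m$, Lemma 6.1 gives $q_{m_j}\to q_m$ outside a countable set. So $\Psi$ is continuous, by bounded convergence.

Let $m\in\mathcal M$. By (7), III and Gronwall's inequality, $|\boldsymbol\pi_m|\le Be^\kappa$. For $t'<t''$, equation (7) and the product rule give
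$$q_m(t'')-q_m(t')=\int_{\{t'<s\le t''\}}\gamma M_A(s,a)\,d\mu-\int_{t'}^{t''}\boldsymbol\pi_m(\mathbf L-\mathbf A)M_A(s,a)\,ds .$$
Together with (5) and (15), this shows that for all $s,t\in Y$ and $v\in X$,
$$|(q_m(s)-q_m(t))M_A(a,t)v|\le\tfrac13\Delta_N(t,v),\qquad\operatorname{at}_m(t,v)\le\tfrac13\Delta_N(t,v).\tag{16}$$

Choose a direction $(t,u,V)$ that refutes $m$, with $t$ different from all the $\tau_j(m)$. Let $Y$ be the interval containing $t$. Let $m'\in\mathcal M$ satisfy $\Psi(m')=\Psi(m)$. Then $m$ and $m'$ have the same $\pi_0$ and the same partition, and $q_m$ and $q_{m'}$ have the same mean on $Y$. Averaging (16) over $s\in Y$, for both multipliers, gives
$$|(\boldsymbol\pi_m(t)-\boldsymbol\pi_{m'}(t))\mathbf v|=|(q_m(t)-q_{m'}(t))M_A(a,t)v|\le\tfrac23\Delta_N(t,v).$$
Therefore
$$\boldsymbol\pi_{m'}(t)\mathbf v>\tfrac13\Delta_N(t,v)\ge\operatorname{at}_{m'}(t,v)\qquad\text{for all }\mathbf v\in V .$$
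By Lemma 6.1, the whole fiber $\mathcal M\cap\Psi^{-1}(\Psi(m))$ lies in $O(t,V)$.

For each $\varsigma\in\Psi(\mathcal M)$, let $O_\varsigma$ be such a set for the fiber over $\varsigma$. The complement $\Omega_\varsigma$ of the compact set $\Psi(\mathcal M\setminus O_\varsigma)$ is an open neighborhood of $\varsigma$. By (F4), $\Psi(\mathcal M)$ has a finite open cover $\{\Omega'_i\}$ of multiplicity at most $Q(n+1)+1\le N$, with $\Omega'_i\subseteq\Omega_{\varsigma_i}$.

The open sets $O_i=\Psi^{-1}(\Omega'_i)\cap O_{\varsigma_i}$ cover $\mathcal M$ and have multiplicity at most $N$. Proposition 6.2 now contradicts (A6). Hence some $m\in\mathcal M$ satisfies I(a).

**Proof of I(b).** Let $t$ be regular for $u$, and let $\mathbf v=\mathbf f(\xi_*(t),u,t)-\mathbf f_*(t)$. By Proposition 4.3(a) and I(a), on each side of $t$ there are times $s_j\to t$ and vectors $\mathbf v_j\to\mathbf v$ with
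$$\boldsymbol\pi(s_j)\mathbf v_j\le\Delta_N(s_j,v_j).$$
Upper semicontinuity of $\Delta_N$ gives $\boldsymbol\pi(t\pm)\mathbf v\le\Delta_N(t,v)$. This completes the proof of Theorem 5.1. ∎

## VII. SHARPNESS OF THE ERROR TERM

***Theorem 7.1:*** For each integer $r\ge1$ there is $c_r>0$ with the following property. For all $n\ge r+2$ and all finite $N\ge n+2$, there is a problem on $[0,2]$ with $\dim X=n$ such that:

1. $U$ is finite, and the dynamics is smooth and affine in the state. The cost is a linear function of the free endpoint. There are finitely many linear state constraints, imposed on $[1,2]$.
2. (A1)–(A6) hold with the classical derivatives as generators, and with $k\equiv1$ and $B=1$. Condition (10) holds with $c_0=e^28^{r-1}$ for every $t$ and every increment $v=f(\xi_*(t),u,t)-f_*(t)$.
3. Suppose a multiplier satisfies (7), II and III, and $\pi(t)v\le D|v|$ for a.e. $t$ and all these increments, where $D\ge0$. Then
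$$D\ge c_r\Big(\frac{n+1}N\Big)^r .$$

Thus the rates in (6) and Corollary 5.4 cannot be improved. In particular, no finite number of needles implies the exact principle, even in dimension three.

*Proof. The problem.* Let $d=\lfloor(n-2)/r\rfloor\ge1$. The state consists of the $x_i^{(j)}$ for $1\le i\le d$ and $0\le j<r$, two variables $y,z$, and $n-2-rd$ constant dummy variables. We give $X$ the $\ell^1$ norm and take $\bar x=0$.

Let $U=\{0,1,\dots,d,\mathsf y,\mathsf z\}$. Fix a smooth function $\zeta:[0,2]\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,2]$. The dynamics and the constraints are
$$x_i^{(r)}=\frac yd-1_{u=i},\qquad\dot y=\zeta(t)1_{u=\mathsf y},\qquad\dot z=\zeta(t)1_{u=\mathsf z},$$
$$\sum_i|x_i(t)|\le z(t)\qquad(1\le t\le2).$$
The last line is a system of $2^d$ linear inequalities.

Let $a_r\in\,]0,1]$ be the minimum of $\int_0^1|P|$ over polynomials with $P^{(r)}\equiv1$. The cost is $z(2)-\epsilon y(2)$, where
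$$\epsilon=a_r2^{-r-1}\Big(\frac d{N+d}\Big)^r .$$
The reference pair is $\xi_*\equiv0$, $\eta_*\equiv0$.

We take $C=X$, $p=0$ and $Z=[1,2]\times\{\sum_i\pm dx_i-dz\}$. The system matrix $A$ has norm $1$, so we may take $k\equiv1$ and $B=1$, and then $\theta(t)=t/2$.

The increment for $u=i$ satisfies $|\gamma M_A(s,t)v|=|s-t|^{r-1}/(r-1)!$. The increments for $\mathsf y$ and $\mathsf z$ vanish unless $t\le\frac34$. In that case $|s-t|\ge\frac14$ for $s\in[1,2]$, while $|\gamma M_A(s,t)v|\le e^2|v|$. This proves (10).

*Minimality.* Consider a feasible pair with at most $N$ needles of total length at most $\frac12$. On $[1,2]$ the variables $y$ and $z$ are constant, and $y\ge0$. Let $N_i$ be the number of needles with value $i$. Their complement in $[1,2]$ consists of at most $N_i+1$ intervals, of total length at least $\frac12$.

On such an interval, of length $l$, we have $x_i^{(r)}=y/d$. By scaling, the integral of $|x_i|$ over it is at least $a_r(y/d)\,l^{r+1}$. Two applications of Jensen's inequality give
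$$z(2)\ge\int_1^2\sum_i|x_i|\,dt\ge a_r2^{-r-1}\,\frac{y(2)}d\sum_i(N_i+1)^{-r}\ge\epsilon\,y(2).\tag{17}$$
So the cost is nonnegative, and (A6) holds.

*The lower bound.* Here $\bar\pi=0$ and $\pi_0+\|\mu\|=1$. Consider the input
$$w(t)=1_{[0,1/2]}(t)\,(2\,\partial_y+\epsilon\,\partial_z)-\frac{\min(2t,1)}d\sum_i\partial_{x_i^{(r-1)}} .$$
It is a nonnegative combination of increments of norm $1$, and the sum of its coefficients has integral less than $4$. Hence $\int_0^2\pi w\,dt\le4D$.

The response of the linearized system to $w$ has $x_i\equiv0$, and has $y=1$ and $z=\epsilon/2$ on $[1,2]$. By (9),
$$\int_0^2\pi w\,dt=\pi_0\frac\epsilon2+\|\mu\|\frac\epsilon2=\frac\epsilon2 .$$
Therefore $D\ge\epsilon/8$. Since $d\le N$ and $n+1\le4rd$, we have $d/(N+d)\ge(n+1)/(8rN)$. So we may take $c_r=a_r2^{-r-4}(8r)^{-r}$. ∎

*Remark 7.2:* Non-smoothness alone also forces an error. Delete the state constraints, and use the cost $\int_1^2\sum_i|x_i|\,dt-\epsilon y(2)$ with the generator
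$$\Lambda(t)=\Big\{\Big(\sum_is_i\,dx_i,\ A\Big):|s_i|\le1_{[1,2]}(t)\Big\}.$$
The last two inequalities in (17) again give $N$-needle minimality. Now $\pi_0=1$, and (9) with the same $w$ gives $D\ge\epsilon/4$. Thus neither of the two terms in (5) can be omitted. ∎
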